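\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\M}{\langle M\rangle}

\title{Asymptotic Exactness of Step Lifts for Stochastic Switched Systems:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear systems whose switching signal is generated by a finite stochastic graph. A theorem of Della Rossa and Jungers states that multiple Lyapunov functions on the \emph{step lifts} of the graph bound the probabilistic spectral radius from above, and that the bounds are asymptotically exact when the graph is strongly connected. The functions may be restricted to any non-empty class of continuous, positive definite, positively homogeneous functions. We give a short, self-contained proof of the whole theorem, without ergodic theory. It rests on two operations: deleting factors from a product of contractions, and averaging over the initial condition. The proof also shows that the bounds converge without strong connectivity, to the largest radius over all initial distributions.
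\end{abstract}

\section{Introduction}
Given matrices $A_1,\dots,A_M\in\R^{n\times n}$, consider the switched system
\begin{equation}\label{eq:system}
x(k+1)=A_{\sigma_k}x(k),\qquad k\geq 0,
\end{equation}
where $\sigma_0,\sigma_1,\dots$ are the labels read by a random walk on a finite graph. For stationary ergodic switching, the almost sure growth rate of the matrix products in~\eqref{eq:system} is the \emph{probabilistic spectral radius}, the exponential of the maximal Lyapunov exponent~\cite{FurKes60}. This number is hard even to approximate~\cite{TsiBlo97}, so one looks for converging sequences of upper bounds. Della Rossa and Jungers~\cite{DelJun22}, building on the deterministic theory of~\cite{PhiEss16}, obtain such bounds by attaching a Lyapunov function to each node and imposing the Lyapunov inequality on blocks of $K$ steps. Their main result \cite[Theorem~1]{DelJun22} states that these bounds are valid, are no worse than the one-step bound, and converge to the radius when the graph is strongly connected.

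The theorem contains two difficulties. The first is that Lyapunov inequalities are imposed at every node, so the bounds are governed by the \emph{worst} starting node, whereas the radius is defined by an \emph{average} over starting nodes. In~\cite{DelJun22} this is handled by invoking the ergodicity of the stationary switching measure and \cite[Lemma~2.3]{FanLop95}.

The second is that a Lyapunov function controls the expected growth of each \emph{fixed} vector, whereas the radius involves operator norms, whose maximizing vector depends on the switching sequence. The proof of \cite[Proposition~2]{DelJun22} exchanges the maximum and the expectation at this point, and the resulting finite-time estimate can fail (Section~\ref{sec:example}). For i.i.d.\ matrices with a common invariant cone, Protasov and Jungers~\cite{ProJun13} had earlier proved the corresponding convergence result, avoiding the exchange by testing on a vector in the interior of the cone. Recently, Barrientos and Nisoli \cite[Corollary~II]{BarNis26} justified the exchange asymptotically for stationary ergodic Markov noise and possibly singular matrices. Their setting is much more general, and they use a subadditive ergodic theorem for Markov operators together with a variational principle on a projective bundle.

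In this note each difficulty is settled in a few lines. For the first, we walk from the worst node to the best one and delete the factors met on the way (Proposition~\ref{prop:start}). This is a variant of the maximum principle for irreducible Markov chains. For the second, we replace the interior vector of~\cite{ProJun13} by a uniformly random unit vector (Proposition~\ref{prop:lyap}). The spherical mean of $\log|Bz|$ that appears there is a classical object, see e.g.~\cite{BarDua12}, and the lower bound we use for it is standard. The remaining steps, iterating the Lyapunov inequality and placing the same function at every node, are as in~\cite{DelJun22,ProJun13}. Our contribution is to show that these elementary facts suffice: no ergodic theorem, subadditive limit lemma or convergence theorem for Markov chains is used. Singular matrices and periodic graphs need no separate treatment.

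Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:radius} proves the two propositions. Section~\ref{sec:lifts} deduces the main theorem and, for completeness, the companion theorem of~\cite{DelJun22} on path lifts. Section~\ref{sec:example} gives an example.

\section{Preliminaries}\label{sec:prelim}
Let $\M:=\{1,\dots,M\}$ and $\cA=\{A_1,\dots,A_M\}\subset\R^{n\times n}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. All the definitions in this note are those of~\cite{DelJun22}, expressed in terms of a random walk.

\begin{defn}[Stochastic Graph]
A \emph{stochastic graph} $\cG=(S,E,p)$ on $\M$ has a finite node set $S$, labeled edges $E\subset S\times S\times\M$, and weights $p:E\to(0,1]$ that sum to $1$ over the edges leaving each node. The edge $(a,b,i)$ goes from $a$ to $b$, with label $i$ and weight $p_{a,b,i}$.
\end{defn}

Let $\Xi_S$ be the set of probability distributions on $S$; a node is identified with the point mass at that node. The \emph{walk} started from $\xi\in\Xi_S$ draws $s_0$ according to $\xi$ and, at time $k$, leaves $s_k$ along an edge $e_k=(s_k,s_{k+1},\sigma_k)$ drawn according to $p$. We write $\bP_\xi$ and $\E_\xi$ for the corresponding probability and expectation, $\mu_{\cG,\xi}$ for the law of $(\sigma_k)_{k\geq0}$, and
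\[
X_k:=A_{\sigma_{k-1}}\cdots A_{\sigma_0},\qquad X_0:=I.
\]
We set $\log0=-\infty$. Every expectation $\E_\xi$ below is a finite sum over paths of positive probability, with terms in $[-\infty,\infty)$.

The graph is \emph{strongly connected} if each node can be reached from each other node. In that case $\xi_\cG$ denotes its \emph{invariant measure}, the unique initial distribution for which $s_1$ and $s_0$ have the same law.

\section{Probabilistic Spectral Radius and Lyapunov Functions}\label{sec:radius}
\subsection{The Radius and the Initial Distribution}
\begin{defn}[Probabilistic Spectral Radius]
For $\xi\in\Xi_S$, set
\[
u_k(\xi):=\E_\xi\log\|X_k\|,\qquad
\lambda(\xi):=\limsup_{k\to\infty}\frac{u_k(\xi)}{k},\qquad
\rho_0(\cA,\cG,\xi):=e^{\lambda(\xi)}.
\]
\end{defn}
By equivalence of norms, any other operator norm gives the same $\rho_0$. We also put
\[
U_k:=\max_{a\in S}u_k(a),\qquad \Lambda:=\limsup_{k\to\infty}\frac{U_k}{k}.
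\]
Since $u_k(\xi)$ is an average of the $u_k(a)$, and $\limsup$ commutes with a finite maximum,
\begin{equation}\label{eq:sup}
\sup_{\xi\in\Xi_S}\rho_0(\cA,\cG,\xi)=e^{\Lambda}.
\end{equation}

Our propositions and theorems are invariant under multiplying all the matrices by $t>0$: radii and Lyapunov rates are multiplied by $t$, or by $t^K$ for the $K$-step lift. \emph{We therefore assume in the proofs that $\|A_i\|\leq1$ for all $i$.} Then deleting factors at either end of a product cannot decrease its norm. Keeping only $A_{\sigma_{j+k-1}}\cdots A_{\sigma_j}$ in $X_\ell$ and conditioning on $s_j$, we obtain
\begin{equation}\label{eq:delete}
u_\ell(\xi)\leq\E_\xi\big[u_k(s_j)\big]\qquad\text{whenever } j+k\leq \ell.
\end{equation}
In particular, taking $j=0$, the sequence $u_k(\xi)$ is non-increasing.

\begin{prop}\label{prop:start}
If $\cG$ is strongly connected, then $\lambda(\xi)=\Lambda$ for every $\xi\in\Xi_S$.
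\end{prop}
\begin{proof}
Let $m:=|S|$ and $\delta:=\frac12(\min_{e\in E}p(e))^m\in(0,1)$. Given $k$, let $a$ be a node maximizing $u_{k+m}$ and $b$ a node minimizing $u_k$, so that $u_k(b)\leq u_k(\xi)$. Some path of length $j\leq m$ leads from $a$ to $b$, hence $\bP_a(s_j=b)\geq\delta$. Since $u_k\leq U_k$ at every node, \eqref{eq:delete} gives
\[
U_{k+m}\leq\E_a\big[u_k(s_j)\big]\leq\delta\,u_k(\xi)+(1-\delta)\,U_k.
\]
Dividing by $k$ and taking upper limits, $\Lambda\leq\delta\lambda(\xi)+(1-\delta)\Lambda$. Thus $\Lambda\leq\lambda(\xi)$ if $\Lambda$ is finite, and this is trivial if $\Lambda=-\infty$. The reverse inequality is in~\eqref{eq:sup}.
\end{proof}

\subsection{Upper Bounds from Lyapunov Multi-Functions}
Let $\cF_n$ be the set of continuous functions $f:\R^n\to\R$ with $f(x)>0$ for $x\neq0$ and $f(tx)=tf(x)$ for $t\geq0$. By compactness of the unit sphere, any finitely many $f\in\cF_n$ admit common constants $0<\alpha\leq\beta$ such that
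\begin{equation}\label{eq:sandwich}
\alpha|x|\leq f(x)\leq\beta|x|,\qquad\forall x\in\R^n.
\end{equation}

\begin{defn}[Lyapunov Multi-Function]
A family $(f_a)_{a\in S}$ in $\cF_n$ is a \emph{Lyapunov multi-function (LMF) of rate $\rho>0$} for $(\cA,\cG)$ if $\prod_{b,i:\,(a,b,i)\in E}f_b(A_ix)^{p_{a,b,i}}\leq\rho f_a(x)$ for all $a$ and $x$, that is,
\begin{equation}\label{eq:lmf}
\E_a\log f_{s_1}(X_1x)\leq\log\rho+\log f_a(x),\qquad\forall a\in S,\ \forall x\in\R^n.
\end{equation}
For a non-empty class $\cV\subset\cF_n$, we let $\rho_{0,\cV}(\cA,\cG)$ be the infimum of the rates of the LMFs whose members all lie in $\cV$.
\end{defn}

\begin{prop}\label{prop:lyap}
Let $\cG$ be any stochastic graph and $(f_a)_{a\in S}$ an LMF of rate $\rho$. Then
\begin{equation}\label{eq:iterate}
\E_a\log f_{s_k}(X_kx)\leq k\log\rho+\log f_a(x),\qquad\forall k\geq0,\ \forall a\in S,\ \forall x\in\R^n,
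\end{equation}
and $\rho_0(\cA,\cG,\xi)\leq\rho$ for every $\xi\in\Xi_S$.
\end{prop}
\begin{proof}
Condition on the first $k$ steps and apply~\eqref{eq:lmf} at the node $s_k$ to the vector $X_kx$. This gives $\E_a\log f_{s_{k+1}}(X_{k+1}x)\leq\log\rho+\E_a\log f_{s_k}(X_kx)$, and~\eqref{eq:iterate} follows. By~\eqref{eq:sandwich}, every unit vector $z$ then satisfies
\begin{equation}\label{eq:vector}
\E_a\log|X_kz|\leq k\log\rho+\log(\beta/\alpha).
\end{equation}

Let $dz$ be the uniform probability measure on the unit sphere, and $c_n:=-\int\log|z_1|\,dz$. This constant is finite, because $z_1$ has a density bounded near $0$ if $n\geq2$, and $|z_1|=1$ if $n=1$. Given a matrix $B$, choose a unit vector $v$ with $|B^\top v|=\|B\|$. Then $|Bz|\geq|\langle B^\top v,z\rangle|$, and by orthogonal invariance the right-hand side has the law of $\|B\|\,|z_1|$. Hence
\[
\int\log|Bz|\,dz\geq\log\|B\|-c_n.
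\]
Integrating the finite sum~\eqref{eq:vector} in $z$, and using this bound with $B=X_k$, we get
\begin{equation}\label{eq:norm}
u_k(a)\leq k\log\rho+\log(\beta/\alpha)+c_n,\qquad\forall a\in S.
\end{equation}
Therefore $\Lambda\leq\log\rho$, and we conclude by~\eqref{eq:sup}.
\end{proof}

\section{Approximation of the Radius by Lifts}\label{sec:lifts}
\subsection{The Step Lift}
\begin{defn}[Step Lift]
For $K\geq1$, the stochastic graph $\cG^K$ on $\M^K$ has node set $S$ and weights
\[
p^K_{a,b,w}:=\bP_a\big(s_K=b,\ (\sigma_{K-1},\dots,\sigma_0)=w\big),
\]
its edges being the triples of positive weight. The family $\cA^K$ assigns the matrix $A_{i_{K-1}}\cdots A_{i_0}$ to the label $w=(i_{K-1},\dots,i_0)$.
\end{defn}
By the Markov property, the walk on $\cG^K$ is the walk on $\cG$ read in blocks of $K$ steps: after $q$ steps its node is $s_{qK}$ and its matrix product is $X_{qK}$.

Formulas \eqref{eq:power}, \eqref{eq:bounds} and~\eqref{eq:exact} below are \cite[Theorem~1]{DelJun22}. Formula~\eqref{eq:general} extends its convergence statement to graphs that are not strongly connected.

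\begin{thm}[Step Lift Theorem]\label{thm:step}
Let $\cG$ be a stochastic graph on $\M$, let $\cA=\{A_1,\dots,A_M\}\subset\R^{n\times n}$, and let $\cV\subset\cF_n$ be non-empty. For every $K\geq1$,
\begin{gather}
\rho_0(\cA^K,\cG^K,\xi)=\rho_0(\cA,\cG,\xi)^K,\qquad\forall\xi\in\Xi_S,\label{eq:power}\\
\sup_{\xi\in\Xi_S}\rho_0(\cA,\cG,\xi)\leq\rho_{0,\cV}(\cA^K,\cG^K)^{1/K}\leq\rho_{0,\cV}(\cA,\cG).\label{eq:bounds}
\end{gather}
Moreover,
\begin{equation}\label{eq:general}
\lim_{K\to\infty}\rho_{0,\cV}(\cA^K,\cG^K)^{1/K}=\sup_{\xi\in\Xi_S}\rho_0(\cA,\cG,\xi),
\end{equation}
and, if $\cG$ is strongly connected,
\begin{equation}\label{eq:exact}
\lim_{K\to\infty}\rho_{0,\cV}(\cA^K,\cG^K)^{1/K}=\rho_0(\cA,\cG,\xi_\cG).
\end{equation}
\end{thm}
\begin{proof}
With $q=\lfloor k/K\rfloor$ we have $u_k(\xi)\leq u_{qK}(\xi)$ by~\eqref{eq:delete}, and $qK/k\to1$ as $k\to\infty$. So the upper limit defining $\lambda(\xi)$ is unchanged when $k$ is restricted to multiples of $K$. This is~\eqref{eq:power}.

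Proposition~\ref{prop:lyap} applied to $(\cA^K,\cG^K)$, together with~\eqref{eq:power}, gives the left inequality in~\eqref{eq:bounds}. For the right one, \eqref{eq:iterate} with $k=K$ says that an LMF of rate $\rho$ for $(\cA,\cG)$ is an LMF of rate $\rho^K$ for $(\cA^K,\cG^K)$.

Now fix one $f\in\cV$ and place it at every node. By~\eqref{eq:sandwich} we have $f(X_Kx)\leq\frac{\beta}{\alpha}\|X_K\|f(x)$, so
\[
\E_a\log f(X_Kx)\leq\log(\beta/\alpha)+U_K+\log f(x),\qquad\forall a\in S,\ \forall x\in\R^n.
\]
Hence $\rho_{0,\cV}(\cA^K,\cG^K)\leq\frac{\beta}{\alpha}e^{U_K}$, and $\limsup_{K}\rho_{0,\cV}(\cA^K,\cG^K)^{1/K}\leq e^\Lambda$. With~\eqref{eq:sup} and the left inequality in~\eqref{eq:bounds}, this proves~\eqref{eq:general}. Finally, \eqref{eq:exact} follows from Proposition~\ref{prop:start} with $\xi=\xi_\cG$.
\end{proof}

\subsection{The Path Lift}
The proof of the main theorem is complete. We also record \cite[Theorem~2]{DelJun22}, since it too depends on the bound in Proposition~\ref{prop:lyap}. Apart from that bound, the argument is the one of~\cite{DelJun22}, read on the walk.

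\begin{defn}[Path Lift]
For $R\geq1$, the nodes of $\cG_R$ are the paths of length $R$ in $\cG$. Each path $(d_0,\dots,d_R)$ of $R+1$ edges gives an edge of $\cG_R$ from $(d_0,\dots,d_{R-1})$ to $(d_1,\dots,d_R)$, with the label and weight of $d_R$. For $\xi\in\Xi_S$, let $\xi_R$ be the law of $(e_0,\dots,e_{R-1})$ under $\bP_\xi$.
\end{defn}

\begin{thm}[Path Lift Theorem]
For every stochastic graph $\cG$, every $\xi\in\Xi_S$ and every $R\geq1$, the measure $\mu_{\cG_R,\xi_R}$ is the law of $(\sigma_{k+R})_{k\geq0}$ under $\bP_\xi$. If $\cG$ is strongly connected, then so is $\cG_R$, we have $\mu_{\cG_R,\xi_{\cG_R}}=\mu_{\cG,\xi_\cG}$, and, for every $\cA$ and every non-empty $\cV\subset\cF_n$,
\[
\rho_0(\cA,\cG,\xi_\cG)=\rho_0(\cA,\cG_R,\xi_{\cG_R})\leq\rho_{0,\cV}(\cA,\cG_R)\leq\rho_{0,\cV}(\cA,\cG).
\]
\end{thm}
\begin{proof}
Under $\bP_\xi$, the windows $(e_k,\dots,e_{k+R-1})$, $k\geq 0$, form the walk on $\cG_R$ started from $\xi_R$, and its labels are $\sigma_R,\sigma_{R+1},\dots$. This proves the first claim.

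Let $\cG$ be strongly connected. Any two paths are the beginning and the end of a longer path, so $\cG_R$ is strongly connected. Under $\bP_{\xi_\cG}$ the sequence $(e_k)$ is stationary. Thus $(\xi_\cG)_R=\xi_{\cG_R}$, and shifting the labels preserves their law, which gives both equalities. The first inequality is Proposition~\ref{prop:lyap}. For the second, take an LMF $(f_a)$ on $\cG$ and attach $f_a$ to every path of length $R$ ending at $a$. Inequality~\eqref{eq:lmf} for $\cG_R$ at such a path is exactly~\eqref{eq:lmf} for $\cG$ at $a$.
\end{proof}

\section{Example}\label{sec:example}
We show that the constant $c_n$ in~\eqref{eq:norm} cannot be dropped. Let $n=2$ and $M\geq2$, let $\cG$ have one node and $M$ loops of weight $1/M$, one for each label, and let $A_i$ be the orthogonal projection onto the line of angle $i\pi/M$. For $x=(\cos\theta,\sin\theta)^\top$, the product formula for the sine gives
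\[
\prod_{i=1}^M|A_ix|=\prod_{i=1}^M\Big|\cos\Big(\theta-\frac{i\pi}{M}\Big)\Big|=2^{1-M}\,\Big|\sin\Big(M\theta+\frac{M\pi}{2}\Big)\Big|\leq2^{1-M}.
\]
So the Euclidean norm is an LMF of rate $\rho=2^{1/M-1}<1$, with $\alpha=\beta=1$, while $u_1=0$ because every $A_i$ has norm $1$. The estimate $u_k\leq k\log\rho+\log(\beta/\alpha)$, used in the proof of \cite[Proposition~2]{DelJun22}, therefore fails at $k=1$. Since $c_2=\log2$, inequality~\eqref{eq:norm} at $k=1$ reads $0\leq(\log2)/M$. Letting $M\to\infty$ shows that its constant is optimal in the plane.

\section{Conclusion}
The step lift theorem follows from two elementary estimates. Deleting factors shows that the radius can be computed along multiples of $K$ and that, on a strongly connected graph, it does not depend on the initial distribution. Averaging over the sphere turns a bound on each trajectory into a bound on operator norms, at a cost that depends only on the dimension. Strong connectivity serves only to identify the limit of the bounds with the radius of the invariant measure.

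\begin{thebibliography}{9}

\bibitem{FurKes60}
H.~Furstenberg and H.~Kesten, ``Products of random matrices,'' \emph{The Annals of Mathematical Statistics}, vol.~31, no.~2, pp.~457--469, 1960.

\bibitem{TsiBlo97}
J.~N. Tsitsiklis and V.~D. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate,'' \emph{Mathematics of Control, Signals and Systems}, vol.~10, pp.~31--40, 1997.

\bibitem{DelJun22}
M.~Della Rossa and R.~M. Jungers, ``Almost sure stability of stochastic switched systems: Graph lifts-based approach,'' in \emph{61st IEEE Conference on Decision and Control (CDC)}, 2022, pp.~1021--1026. Statements and proofs are cited from arXiv:2208.12022.

\bibitem{PhiEss16}
M.~Philippe, R.~Essick, G.~E. Dullerud, and R.~M. Jungers, ``Stability of discrete-time switching systems with constrained switching sequences,'' \emph{Automatica}, vol.~72, pp.~242--250, 2016.

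\bibitem{FanLop95}
Y.~Fang, K.~A. Loparo, and X.~Feng, ``Stability of discrete time jump linear systems,'' \emph{Journal of Mathematical Systems, Estimation and Control}, vol.~5, no.~3, pp.~275--321, 1995.

\bibitem{ProJun13}
V.~Y. Protasov and R.~M. Jungers, ``Lower and upper bounds for the largest Lyapunov exponent of matrices,'' \emph{Linear Algebra and its Applications}, vol.~438, no.~11, pp.~4448--4468, 2013. See Lemma~2 and Theorem~1 of the preprint version, arXiv:1201.3218.

\bibitem{BarNis26}
P.~G. Barrientos and I.~Nisoli, ``Integral representation of Lyapunov exponents,'' arXiv:2604.13376, 2026.

\bibitem{BarDua12}
A.~T. Baraviera and P.~Duarte, ``Formulas for Lyapunov exponents,'' arXiv:1207.5579, 2012.

\end{thebibliography}

\end{document}
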